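# A square-root law for robust Bayesian adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well an unbiased estimator can be combined with any number of biased estimators when the prior on the biases lies in an unknown member of a nested class of sets of priors. The model is Gaussian with known covariance, and $\varepsilon\le1$ is the precision of the unbiased estimator relative to the precision added by the others. We prove that the minimax regret against an oracle knowing the set is at most a universal multiple of $\varepsilon^{-1/2}$ for every nested class, and that this order is attained. The law follows from a description, up to constants, of the risk guarantees that hold for all nested classes. One can match the oracle of one chosen set and insure against its failure, and in general one can do no more. We obtain the exact first-order cost of this insurance, which has three regimes. The worst case arises for standard primitives. With two observational studies, the largest regret over nested bounds on the $q$-th moments of the biases ($q\ge2$) has order $\varepsilon^{-2/(q+2)}$, whereas nested bounds on their supports cost at most a multiple of $\log(e/\varepsilon)$. For nested second-moment sets, we give an explicit index that determines the regret up to a logarithmic factor.

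KEYWORDS: bias-variance trade-off; adaptive estimation; robust Bayes; minimax regret; data combination

## 1 Introduction

### 1.1 Motivation and results

A small randomized controlled trial (RCT) can borrow precision from observational studies only to the extent that their biases are believed to be small. Delatte (2026) represents such beliefs by a set of priors. Since researchers hesitate to commit to one set, he considers a nested class of sets and looks for the estimator whose worst-case integrated risk stays closest, in ratio, to that of an oracle knowing the set. With one observational study, he solves this minimax regret problem for bounds on the support of the bias and for bounds on its second moment. The two solutions perform alike, and he recommends the second for its simplicity.

Two questions are left open. The first is what can be guaranteed for other classes (his Remark 3.5), and ultimately for a class about which nothing is assumed except nestedness. The second is whether the primitives remain secondary when several studies are available. His application has two studies, and each is combined with the RCT separately. We answer both questions in the Gaussian limit experiment, for any number of biased estimators and any known covariance.

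Let $\varepsilon\le1$ be the precision of the RCT relative to the precision added by the observational studies. Ignoring the studies gives regret at most $1+1/\varepsilon$. For the two classes above, the minimax regret has order $\log(e/\varepsilon)$. Our first contribution is a law for all nested classes $\mathcal C$:
$$\sup_{\mathcal C}\ \mathcal A^*(\mathcal C)\asymp\varepsilon^{-1/2},$$
where $\mathcal A^*$ is the minimax regret and the constants are universal.

Behind this law is a sharp limit on what adaptation can mean. Measure risk in units for which the RCT has variance of order one, and choose a level $\theta$. We construct an estimator with risk of order at most $\theta$ on every set with oracle risk at most $\theta$. On every set with oracle risk $\rho>\theta$, its risk is of order at most $\log(e\rho/\theta)$. This guarantee jumps to the order of the RCT variance as soon as $\rho$ exceeds $\theta$, and we show that the jump cannot be avoided in general. We also find the exact constant in front of the logarithm when $\rho$ is a power of $\theta$.

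Our second contribution is to locate the standard primitives between the logarithm and the square root. The largest order of the minimax regret, over nested classes and covariances, is as follows.

| Sets of priors | One study | Two studies |
|---|---|---|
| Support bounds | $\log(e/\varepsilon)$ | $\log(e/\varepsilon)$ |
| Bounds on $q$-th moments, $q>2$ | $\log(e/\varepsilon)$ | $\varepsilon^{-2/(q+2)}$ |
| Bounds on second moments | $\log(e/\varepsilon)$ | $\varepsilon^{-1/2}$ |
| Arbitrary | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

The upper bounds in the last column hold for any number of studies. With a second study, second-moment bounds are therefore as costly as any primitive can be. The cost appears when the class reverses the ranking of the studies. To detect it, we give an index, computed from linear estimators, that determines the regret of any nested second-moment class up to a logarithmic factor.

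Two extensions follow. If $k$ estimators may be reported, the law becomes $\varepsilon^{-1/(k+1)}$. With $r$ effects in the spherical model and sets stable under shrinkage, it becomes $1+(r\varepsilon)^{-1/2}$. These laws give orders of magnitude; we do not identify their leading constants.

Section 2 sets up the problem. Section 3 contains the universal guarantees (Theorem 3.1), the square-root law (Corollary 3.2), and the exact cost of insurance (Theorem 3.3). Section 4 treats moment and support bounds, and Section 5 treats several effects. All proofs are in Appendix A.

### 1.2 Literature review

Doing well under one prior while limiting the maximum risk is the problem of Hodges and Lehmann (1952), developed by Efron and Morris (1971) and Bickel (1983, 1984). It involves two sets of priors. Armstrong, Kline, and Sun (2025) consider a continuum of bias bounds under the ratio criterion of Tsybakov (1998), and Delatte (2026) replaces the bounds by sets of priors. Andrews, Li, and Shang (2026) use a similar criterion across degrees of misspecification aversion. These papers study particular classes. As far as we know, the worst case over classes has not been determined.

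For nested convex parameter sets, the logarithmic price of adaptation is classical; see Lepski (1990), Brown and Low (1996), and Cai and Low (2005). Our statement on support bounds is a version of their results and is included for comparison. Polynomial prices are known when nestedness is dropped. For a fixed number of at least two sources with unrelated bias bounds, Chakraborty and Maity (2026) obtain the order $\max\{1,1/(r\varepsilon)\}$ in our notation. Nested sets of priors fall strictly between these two cases, at the square root of the second.

Several of our tools are borrowed. The lower bounds use the constrained risk inequality of Brown and Low (1996). Section 4 uses the duality between linear estimators and the modulus of continuity (Donoho, 1994), Lepski's method in the form of Goldenshluger and Nemirovski (1997), and pairwise combinations in the spirit of Cai and Low (2004) and Juditsky and Nemirovski (2020). Section 5 splits a Gaussian observation as in Nemirovski (2000). The new device is in Section 3, where a conflict between one oracle and the RCT is settled by evaluating another oracle at shifted data.

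**Notation.** We write $C$ and $c$ for positive universal constants that may change from line to line; a subscript indicates dependence on a parameter. The Euclidean norm is $|\cdot|$, the Dirac measure at $b$ is $\delta_b$, and $\xi$ denotes a standard normal variable. For $F\subseteq\mathbb R^K$, we put $\beta_F(v)=\sup_{b\in F}v^Tb$.

## 2 The adaptation problem with several biased estimators

### 2.1 Gaussian limit experiment and equivariance reduction

We observe an unbiased estimator $\hat\tau_{\rm RCT}$ of $\tau\in\mathbb R$ and $K\ge1$ estimators $\hat\tau_1,\dots,\hat\tau_K$ with unknown bias vector $b\in\mathbb R^K$. They are jointly normal with a known positive-definite covariance. The vector $D=(\hat\tau_k-\hat\tau_{\rm RCT})_{k\le K}$ has mean $b$ and covariance $\Sigma_D$.

Let $\ell$ be such that the pooled estimator $\hat\tau_{\rm RCT}+\ell^TD$ is independent of $D$. This estimator is efficient when $b=0$, and its bias is $\mu=\ell^Tb$. We assume $\ell\neq0$, choose units so that $\ell^T\Sigma_D\ell=1$, and call $\varepsilon$ the variance of the pooled estimator. The RCT then has variance $1+\varepsilon$. For independent estimators, $\varepsilon=\sigma_{\rm RCT}^{-2}/\sum_k\sigma_k^{-2}$. We assume throughout that $\varepsilon\le1$.

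As in Delatte (2026), we consider estimators that are equivariant under translations of $\tau$. They take the form $\hat\tau_{\rm RCT}+\ell^TD-h(D)$ and have mean squared error
$$\varepsilon+R(h,b),\qquad R(h,b)=\mathbb E_b\big[(h(D)-\mu)^2\big].$$
After a linear change of coordinates, we may assume that $D\sim\mathcal N(b,I_K)$ and $|\ell|=1$. We put $X=\ell^TD$ and $Z=X-\mu\sim\mathcal N(0,1)$. The choice $h=0$ gives the pooled estimator, and $h=X$ gives the RCT estimator.

### 2.2 Nested classes and minimax regret

For a nonempty set $\Gamma$ of priors on $b$, let
$$B(h,\Gamma)=\varepsilon+\sup_{\pi\in\Gamma}\int R(h,b)\,d\pi(b),\qquad B^*(\Gamma)=\inf_hB(h,\Gamma)\in[\varepsilon,1+\varepsilon].$$
We call $B^*(\Gamma)$ the oracle risk. A nested class is a family $\mathcal C=\{\Gamma(\eta):\eta\in S\}$, with $S\subseteq\mathbb R$, that increases with $\eta$. Its minimax regret is
$$\mathcal A^*(\mathcal C)=\inf_h\sup_{\Gamma\in\mathcal C}\frac{B(h,\Gamma)}{B^*(\Gamma)}.$$
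Nestedness provides one oracle for each level of risk.

**Lemma 2.1.** *For every nested class $\mathcal C$ and every $t\ge\varepsilon$, there is an estimator $h_t$ such that $B(h_t,\Gamma)\le t$ for all $\Gamma\in\mathcal C$ with $B^*(\Gamma)\le t$.*

## 3 Guarantees that hold for every nested class

### 3.1 Commitment and insurance

**Theorem 3.1.** *Fix any model of Section 2.1 and any $\theta\in[\varepsilon,1]$.*

1. *For every nested class $\mathcal C$, there is an estimator $h$ such that, for all $\Gamma\in\mathcal C$,*
$$B(h,\Gamma)\le\begin{cases}C\theta&\text{if }B^*(\Gamma)\le\theta,\\ C\log\big(eB^*(\Gamma)/\theta\big)&\text{if }B^*(\Gamma)>\theta.\end{cases}$$

2. *If $16\theta\le\rho\le1$, there are sets $\Gamma\subset\Gamma'$ with $B^*(\Gamma)\le2\varepsilon$ and $B^*(\Gamma')\le2\rho$ such that every estimator with $B(h,\Gamma)\le\theta$ has $B(h,\Gamma')\ge\frac18\log(\rho/\theta)$.*

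The theorem describes all universal guarantees. Suppose a nondecreasing function $\Phi$ is such that every nested class admits an estimator with $B(h,\Gamma)\le\Phi(B^*(\Gamma))$ on all its sets. With $\theta=\Phi(2\varepsilon)$, part 2 gives $\Phi(2\rho)\ge\frac18\log(\rho/\theta)$ for $16\theta\le\rho\le1$. Up to constants in the argument and the value, $\Phi$ is thus no better than a guarantee of part 1.

The estimator chooses between the oracle $h_\theta$ and the RCT according to their discrepancy $\Delta=h_\theta(D)-X$.

1. If $|\Delta|<1$, it reports $h_\theta(D)$.
2. If $\Delta^2>8\log(e/\theta)$, it reports $X$.
3. Otherwise, let $z$ be the power of two with $z\le|\Delta|<2z$. It evaluates the oracle of level $e^{\lfloor z^2/32\rfloor}\theta$ at the shifted data $D+\operatorname{sign}(\Delta)\,z\ell/16$. It reports $h_\theta(D)$ if the result is within $z/2$ of $h_\theta(D)$, and $X$ if not.

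A false rejection of $h_\theta$ in step 3 requires both large RCT noise and an error of the consulted oracle. At the actual data these events could coincide. The shift moves the noise back toward typical values, so that the bounds on the two events multiply.

*Remark 3.1.* Limited translation (Efron and Morris, 1971), which clips $h_\theta$ to an interval around $X$, gives $\log(e/\theta)$ in place of $\log(eB^*(\Gamma)/\theta)$. Step 3 is what makes the two parts of the theorem match.

### 3.2 The square-root law

Delatte (2026) recommends reporting two estimators. We allow $k$ of them, and let each reader select one according to her set of priors before seeing the data:
$$\mathcal A_k^*(\mathcal C)=\inf_{h^1,\dots,h^k}\ \sup_{\Gamma\in\mathcal C}\ \min_{i\le k}\frac{B(h^i,\Gamma)}{B^*(\Gamma)}.$$
Thus $\mathcal A_1^*=\mathcal A^*$.

**Corollary 3.2.** *In every model of Section 2.1 and for every $k\ge1$,*
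$$c\,\varepsilon^{-1/(k+1)}\le\sup_{\mathcal C\text{ nested}}\mathcal A_k^*(\mathcal C)\le C\varepsilon^{-1/(k+1)}.$$
*In particular, the largest minimax regret has order $\varepsilon^{-1/2}$. The estimator of Theorem 3.1 with $\theta=\sqrt\varepsilon$ meets this bound for every nested class.*

*Remark 3.2.* The lower bounds persist if the sets must be convex and the class must cover the entire bias-variance trade-off. Taking convex hulls changes no risk, and adding $\{\delta_0\}$ and the set of all priors cannot lower the regret.

### 3.3 The exact cost of insurance

On sets whose oracle risk is a power $\theta^a$, the constant in Theorem 3.1 can be identified. Define
$$\Psi(a)=\begin{cases}2&\text{if }0\le a\le1/4,\\ 1/(2a)&\text{if }1/4\le a\le1/2,\\ 2(1-a)&\text{if }1/2\le a\le1.\end{cases}$$

**Theorem 3.3.** *Let $\delta>0$ and $\varepsilon\le\theta$.*

1. *If $\theta\le\theta_0(\delta)$, every nested class admits an estimator $h$ with the following properties. It has $B(h,\Gamma)\le C_\delta\theta$ on the sets with $B^*(\Gamma)\le\theta$. Simultaneously for all $a\in[0,1]$, it has*
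$$B(h,\Gamma)\le(\Psi(a)+\delta)\log(1/\theta)\quad\text{on the sets with }B^*(\Gamma)\le\theta^a.$$

2. *Let $a\in[0,1)$ and $M\ge1$. If $\theta\le\theta_0(\delta,a,M)$, there are sets $\Gamma\subset\Gamma'$ with $B^*(\Gamma)\le2\varepsilon$ and $B^*(\Gamma')\le\theta^a$ such that every estimator with $B(h,\Gamma)\le M\theta$ has $B(h,\Gamma')\ge(\Psi(a)-\delta)\log(1/\theta)$.*

The value $2\log(1/\theta)$ is the familiar maximum risk incurred by doing well at a point. The first regime shows that this full cost can already fall on a set where the oracle has the vanishing risk $\theta^{1/4}$.

## 4 Moment bounds and support bounds

### 4.1 The price of each primitive

The hard classes of Section 3 are built for the purpose. We now turn to the primitives used in practice.

Let $q\in[2,\infty]$ and let $F\subseteq\mathbb R^K$ be closed, convex, and symmetric. We call $\Gamma$ a *$q$-moment set with body $F$* if

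- $\|v^Tb\|_{L^q(\pi)}\le\beta_F(v)$ for all $v\in\mathbb R^K$ and $\pi\in\Gamma$, and
- $(1-\alpha)\delta_0+\alpha\delta_b\in\Gamma$ whenever $0<\alpha\le1$ and $\alpha^{1/q}b\in F$.

The definition is preserved by linear changes of coordinates. The main example, written in the original coordinates, is
$$\Gamma_q(m_1,\dots,m_K)=\{\pi:\ \|b_k\|_{L^q(\pi)}\le m_k\text{ for all }k\},$$
whose body is a box. Bounds on $\mathbb E_\pi[b^TAb]$, for $A$ positive semidefinite, and matrix bounds on $\mathbb E_\pi[bb^T]$ give $2$-moment sets. For $K=1$, the cases $q=2$ and $q=\infty$ give the moment and support classes of Delatte (2026).

**Theorem 4.1.**

1. *Every nested class of $q$-moment sets has $\mathcal A^*\le C_q\varepsilon^{-2/(q+2)}$ if $2\le q<\infty$, and $\mathcal A^*\le C\log(e/\varepsilon)$ if $q=\infty$.*

2. *Let $K=2$, with the three estimators independent and the two studies of equal variance. Let $2\le q<\infty$ and $\sqrt\varepsilon\le s\le m\le x\le1$. Every nested class containing $\Gamma_q(s,m)$ and $\Gamma_q(x,m)$ has*
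$$\mathcal A^*\ge\frac1{150}\min\Big\{\Big(\frac xm\Big)^2,\ \Big(\frac ms\Big)^2\Big(\frac mx\Big)^{q-2}\Big\}.$$
*For $s=\sqrt\varepsilon$, $m=\varepsilon^{1/(q+2)}$, and $x=1$, the minimum equals $\varepsilon^{-2/(q+2)}$.*

In part 2, the smaller set ranks the first study above the second, and the larger set reverses this ranking. When the studies disagree by an amount that the RCT cannot resolve, the estimator must decide which one to trust. Under support bounds, a large enough disagreement refutes the smaller set. Under moment bounds it is merely rare, and not rare enough to be ignored. For $q=2$, a reversal by a factor $\kappa$ in each direction forces regret of order at least $\kappa^2$.

*Remark 4.1.* The frequentist reduction in Theorem 3.1 of Delatte (2026) does not extend to these classes. The reduced game involves only Dirac priors, so its value is at most the regret of the support class with the same bounds. That value is $O(\log(e/\varepsilon))$, while the true regret can have order $\varepsilon^{-1/2}$.

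### 4.2 An index for second-moment classes

For a nested class of $2$-moment sets, define
$$V=\sup_{\Gamma\subseteq\Gamma'}\ \min_{u\in\mathbb R^K}\left\{\frac{\beta_F(\ell-u)^2}{B^*(\Gamma)}+\frac{\beta_{F'}(\ell-u)^2+|u|^2}{B^*(\Gamma')}\right\},$$
where $\Gamma$ and $\Gamma'$ range over the class and have bodies $F$ and $F'$. The index is small when a linear estimator that is good for the larger set also has little bias under the smaller one.

**Theorem 4.2.** *Every nested class of $2$-moment sets satisfies*
$$V/8\le\mathcal A^*\le1+CV\log(e/\varepsilon).$$

The estimator in the upper bound is an explicit function of $O(\log^2(e/\varepsilon))$ linear estimators, whatever the value of $K$. No least favorable prior is needed to approximate $V$, since Lemma A.3 gives
$$B^*(\Gamma)\le\bar B(F):=\varepsilon+\min_u\{\beta_F(\ell-u)^2+|u|^2\}\le9B^*(\Gamma)\tag{4.1}$$
for every $q$-moment set with body $F$.

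*Remark 4.2.* Suppose the bodies are proportional, say $\eta F$. Then $\bar B(\eta F)/\eta^2$ is nonincreasing in $\eta$. Taking $u$ optimal for the larger body gives $V\le C$, so the regret is $O(\log(e/\varepsilon))$. By (4.1), the same holds for $q>2$, because the sets can be enlarged to $2$-moment sets with the same bodies. This covers $K=1$.

Conversely, suppose a class contains $\{\delta_0\}$ and every Dirac measure belongs to one of its sets. Inequality (A.1) with $b'=0$ and $b=\ell\sqrt{\log(1/\varepsilon)/2}$ then gives $\mathcal A^*\ge\log(1/\varepsilon)/12$. These facts complete the table in Section 1.1.

## 5 Extension to several effects

Suppose that $\tau\in\mathbb R^r$ and that the loss is the sum of squared errors. The reduction of Section 2.1 gives an observation $D\sim\mathcal N(b,I_p)$ and the risk $v+\mathbb E_b|h(D)-Wb|^2$. Here $v$ is the total variance of the pooled estimator and $W$ is an $r\times p$ matrix, which we normalize to have operator norm one. The spherical model consists of $r$ independent copies of a scalar model, and has $v=r\varepsilon$.

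**Theorem 5.1.** *If every set in a nested class is stable under the map $b\mapsto b/\sqrt2$, then $\mathcal A^*\le C(1+v^{-1/2})$. For $r$ independent copies of the model in Theorem 4.1(2), some nested class of second-moment bounds has $\mathcal A^*\ge c\,(1+(r\varepsilon)^{-1/2})$.*

In this spherical model, the regret is thus bounded uniformly over such classes exactly when the number of effects is at least of order $1/\varepsilon$.

## Appendix A Proofs and additional results

### A.1 Proofs and results for Section 2

*Proof of Lemma 2.1.* If no set has oracle risk at most $t$, take $h_t=0$. Otherwise, since $S\subseteq\mathbb R$, there is an increasing sequence $\Gamma_n$ of such sets that eventually contains each of them. Choose $g_n$ with $B(g_n,\Gamma_n)\le t+1/n$ and fix $\pi\in\Gamma_1$. The functions $g_n-g_1$ are bounded in $L^2$ of the marginal law of $D$ under $\pi$, and this law is equivalent to Lebesgue measure. By weak compactness and Mazur's lemma, there are convex combinations $\tilde g_n$ of $g_n,g_{n+1},\dots$ that converge almost everywhere to some $h_t$. For $n\ge m$, convexity gives $B(\tilde g_n,\Gamma_m)\le t+1/n$. Fatou's lemma gives $B(h_t,\Gamma_m)\le t$. □

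We record three inequalities. By the Cauchy–Schwarz inequality,
$$|\ell^T(b-b')|\le\mathbb E_b|h-\ell^Tb|+\mathbb E_b|h-\ell^Tb'|\le R(h,b)^{1/2}+e^{|b-b'|^2/2}R(h,b')^{1/2}.$$
This is the inequality of Brown and Low (1996), which we use in the form
$$(\ell^T(b-b'))^2\le2R(h,b)+2e^{|b-b'|^2}R(h,b').\tag{A.1}$$

Next, for $f\ge0$ and $a\in\mathbb R$, we have $\mathbb E_b[f(D+a\ell)e^{-aZ-a^2/2}]=\mathbb E_bf(D)$. Hence, if $aZ+a^2/2\le\kappa$ on an event $E$,
$$\mathbb E_b[f(D+a\ell)\mathbb 1_E]\le e^\kappa\,\mathbb E_bf(D).\tag{A.2}$$
The function $f$ may depend on $b$, and the inequality may be integrated against any prior.

Finally, since $\mathbb 1\{\xi^2>6L\}\le e^{\xi^2/6-L}$,
$$\mathbb E\big[(1+|\xi|)^2\mathbb 1\{\xi^2>6L\}\big]\le Ce^{-L}.\tag{A.3}$$

### A.2 Proofs and results for Section 3

We state the insurance step in a form that also serves in Section 4.

**Lemma A.1.** *Let $0<\theta\le1$ and $M\ge1$. Let $\mathcal P_0\subseteq\mathcal P_1\subseteq\cdots$ be sets of priors, and let $G_k$ be estimators such that*
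$$\mathbb E_\pi\big[(G_k-\mu)^2\mathbb 1\{|G_k-\mu|\ge1/4\}\big]\le Me^k\theta\qquad\text{for all }\pi\in\mathcal P_k.$$
*For every estimator $g$, there is an estimator $h$ such that*
$$\mathbb E_\pi(h-\mu)^2\le C\,\mathbb E_\pi(g-\mu)^2+CM\theta\quad\text{on }\mathcal P_0,\qquad\mathbb E_\pi(h-\mu)^2\le CM(1+k)\quad\text{on }\mathcal P_k.$$

*Proof.* Put $L=\log(e/\theta)$, $\Delta=g-X$, and $s=\operatorname{sign}\Delta$. We accept if $|\Delta|<1$ and reject if $\Delta^2>8L$. Otherwise, let $z\in\{1,2,4,\dots\}$ satisfy $z\le|\Delta|<2z$, and put
$$k(z)=\lfloor z^2/32\rfloor,\qquad G=G_{k(z)}(D+sz\ell/16).$$
We then accept if and only if $|G-g|\le z/2$. Let $h=g$ upon acceptance and $h=X$ upon rejection.

*First bound.* Let $\pi\in\mathcal P_0$. We must bound the loss $Z^2$ upon rejection. If $|g-\mu|\ge|\Delta|/8$, then $|Z|\le9|g-\mu|$. Suppose instead that $|g-\mu|<|\Delta|/8$. Since $Z=(g-\mu)-\Delta$, we have
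$$sZ\le-\tfrac78|\Delta|,\qquad|Z|\le\tfrac98|\Delta|.$$
If $\Delta^2>8L$, then $Z^2>6L$, and this case contributes at most $C\theta$ by (A.3).

In the remaining case, $|G-\mu|>z/2-|\Delta|/8>z/4$, so that $|Z|\le9|G-\mu|$. For $a=sz/16$, we have $aZ+a^2/2\le-z^2/20$. Apply (A.2) for each fixed pair $(z,s)$, and use $\pi\in\mathcal P_{k(z)}$. The contribution is at most
$$2\cdot81\sum_ze^{-z^2/20}Me^{z^2/32}\theta\le CM\theta.$$

*Second bound.* Let $\pi\in\mathcal P_k$. The loss is at most $2Z^2+2\Delta^2\mathbb 1\{\text{accept}\}$. If $|\Delta|<1$ or $k(z)<k$, then $\Delta^2\le1+128k$. If $|Z|\ge|\Delta|/4$, then $\Delta^2\le16Z^2$.

In the remaining case of acceptance, $\pi\in\mathcal P_{k(z)}$, $|Z|<z/2$, and
$$|G-\mu|\ge|g-\mu|-z/2\ge\tfrac34|\Delta|-z/2\ge|\Delta|/4\ge1/4.$$
For $a=sz/16$, we now have $aZ+a^2/2\le z^2/16$. By (A.2), the expectation of $\Delta^2$ on this event is at most
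$$2\cdot16\sum_{z^2\le8L}e^{z^2/16}Me^{z^2/32}\theta\le32\big(1+\log_2\sqrt{8L}\big)Me^{3L/4}e^{1-L}\le CM.\qquad□$$

**The hard classes.** Let $\alpha_1,\dots,\alpha_n\in(0,1]$ and $x_1,\dots,x_n>0$, and let $Y$ be large. Define
$$\Gamma_0=\{\delta_0\}\cup\{(1-\alpha_i)\delta_0+\alpha_i\delta_{iY\ell}:1\le i\le n\},\qquad\Gamma_j=\Gamma_{j-1}\cup\{\delta_{(jY+x_j)\ell}\}.$$
To bound $B^*(\Gamma_j)$, let $i\in\{0,\dots,n\}$ be nearest to $X/Y$. Report $iY+x_i$ if $1\le i\le j$, and $iY$ otherwise. The probability of a wrong $i$ decays exponentially in $Y^2$, while the loss is $O(Y^2)$. Hence, as $Y\to\infty$,
$$B^*(\Gamma_j)\le\varepsilon+\max_{1\le i\le j}\alpha_ix_i^2+o(1),\tag{A.4}$$
where the maximum is zero for $j=0$.

*Proof of Theorem 3.1.* 1. Let $\mathcal P_k$ be the union of the sets with oracle risk at most $e^k\theta$. Apply Lemma A.1 with $G_k=h_{e^k\theta}$, $g=h_\theta$, and $M=1$. A set with $B^*(\Gamma)>\theta$ is contained in $\mathcal P_k$ for $k=\lceil\log(B^*(\Gamma)/\theta)\rceil$. Since $\varepsilon\le\theta\le1$, both bounds follow.

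2. Take $n=1$, $x_1^2=\frac12\log(\rho/\theta)>1$, and $\alpha_1=\rho/x_1^2$. Put $\Gamma=\Gamma_0$ and $\Gamma'=\Gamma_1$. For large $Y$, (A.4) gives the stated oracle risks. If $B(h,\Gamma)\le\theta$, then $R(h,Y\ell)\le\theta x_1^2/\rho$. By (A.1),
$$x_1^2\le2B(h,\Gamma')+2x_1^2\sqrt{\theta/\rho}\le2B(h,\Gamma')+x_1^2/2.\qquad□$$

*Proof of Corollary 3.2.* Put $a=\varepsilon^{-1/(k+1)}$. Report the oracles $h_{\varepsilon a^i}$ for $1\le i<k$, together with the estimator of Theorem 3.1 for $\theta=\varepsilon a^k=1/a$. If $\varepsilon a^{i-1}\le B^*(\Gamma)\le\varepsilon a^i$ with $i\le k$, the $i$-th estimator has ratio at most $Ca$. If $B^*(\Gamma)>\theta$, the last one has ratio at most $C/\theta=Ca$, because $\log(eu)\le u$.

For the lower bound, take $n=k$, $x_j=1$, and $\alpha_j=\varepsilon a^j$. For large $Y$, (A.4) gives $B^*(\Gamma_j)\le3\varepsilon a^j$ for $0\le j\le k$. If $k$ estimators achieve regret $A$, one of them, say $h$, has ratio at most $A$ on two sets $\Gamma_i$ and $\Gamma_j$ with $i<j$. Then
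$$R(h,(jY+1)\ell)\le3A\varepsilon a^j\le3A/a,\qquad R(h,jY\ell)\le3A\varepsilon a^i/\alpha_j\le3A/a.$$
By (A.1), $A\ge a/(6+6e)$. □

*Proof of Theorem 3.3.* Put $L=\log(1/\theta)$. For $a\in[1/4,1)$, let $z_a=\sqrt{\Psi(a)}$ and $\bar\lambda_a=\min\{z_a,\sqrt{2a}\}>0$. A direct check on each side of $a=1/2$ gives
$$a+\bar\lambda_az_a-\bar\lambda_a^2/2=1.$$

1. Fix a small $\kappa>0$ and a fine finite grid in $[1/4,1)$ containing $1/4$. For each grid point $a$, choose $\lambda_a\in(0,\bar\lambda_a)$ so close to $\bar\lambda_a$ that
$$a+\lambda_a(z_a+\kappa)-\lambda_a^2/2>1.\tag{A.5}$$
Let $\Delta=h_\theta-X$, $s=\operatorname{sign}\Delta$, and $G_a=h_{\theta^a}(D+s\lambda_a\sqrt L\,\ell)$. We reject if $|\Delta|>(\sqrt2+2\kappa)\sqrt L$. We also reject if, for some grid point, $|\Delta|>(z_a+2\kappa)\sqrt L$ and $|G_a-X|\le\kappa\sqrt L$. Let $h=X$ upon rejection and $h=h_\theta$ otherwise. All bounds below are uniform over classes and priors as $\theta\to0$.

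Suppose that $B^*(\Gamma)\le\theta$. The event $|h_\theta-\mu|>\kappa\sqrt L$ has probability at most $\theta/(\kappa^2L)$. Outside this event, a rejection of the first kind implies $|Z|>(\sqrt2+\kappa)\sqrt L$, which has probability $o(\theta/L)$. A rejection at a grid point $a$ implies $sZ<-(z_a+\kappa)\sqrt L$ and $|G_a-\mu|>z_a\sqrt L\ge1$. By (A.2), Markov's inequality, and (A.5), its probability is at most
$$2\theta^a\exp\big\{-L\big(\lambda_a(z_a+\kappa)-\lambda_a^2/2\big)\big\}=o(\theta/L).$$
Thus $\mathbb E[Z^2\mathbb 1\{\text{reject}\}]\le6L\,\mathbb P(\text{reject})+C\theta\le C_\delta\theta$ by (A.3). This gives the first claim.

We always have $|h-X|\le(\sqrt2+2\kappa)\sqrt L$, which handles $a\le1/4$. Now let $a$ be a grid point with $B^*(\Gamma)\le\theta^a$. Then $|h-X|\le(z_a+2\kappa)\sqrt L$ unless $|G_a-X|>\kappa\sqrt L$. On $\{|Z|\le L^{1/4}\}$, the latter event implies $|G_a-\mu|\ge1$. By (A.2), its probability is at most
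$$\mathbb P(|Z|>L^{1/4})+2\theta^a\exp\big(\lambda_aL^{3/4}+\lambda_a^2L/2\big).$$
This tends to zero because $\lambda_a^2/2<a$. By Minkowski's inequality, $B(h,\Gamma)\le((z_a+2\kappa)^2+o(1))L$. For other $a\ge1/4$, use the largest grid point below $a$ and the uniform continuity of $\Psi$.

2. Choose $a'\in[1/4,1)$ with $a'>a$ and $\Psi(a')>\Psi(a)-\delta/2$, and put $z=z_{a'}$. For a small $\kappa>0$, take the hard class with
$$n=1,\qquad x=x_1=(z-\kappa)\sqrt L,\qquad\alpha_1=\theta^{1-z^2/2},$$
and put $\Gamma=\Gamma_0$ and $\Gamma'=\Gamma_1$.

If $a'\ge1/2$, then $\alpha_1=\theta^{a'}$, and (A.4) gives $B^*(\Gamma')\le\theta^a$. If $a'<1/2$, modify the estimator behind (A.4) when $i=1$. It now reports $Y+x$ if $X-Y>t$ and $Y$ otherwise, where $t=(z-\sqrt{2a'})\sqrt L$. Up to terms vanishing as $Y\to\infty$, its two nonzero risks are at most
$$x^2\alpha_1e^{-t^2/2}=x^2\theta^{a'}\qquad\text{and}\qquad x^2e^{-(x-t)^2/2}=x^2\theta^{(\sqrt{2a'}-\kappa)^2/2}.$$
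For small $\kappa$, both are $o(\theta^a)$, so again $B^*(\Gamma')\le\theta^a$.

Suppose that $B(h,\Gamma)\le M\theta$, and let $E=\{|h-Y|>1\}$. At $b=Y\ell$, the event $E$ has probability at most $M\theta/\alpha_1=Me^{-z^2L/2}$. By (A.2), its probability at $b=(Y+x)\ell$ is at most
$$\mathbb P(\xi>L^{1/4})+M\exp\big(xL^{1/4}+x^2/2-z^2L/2\big)\to0.$$
Hence $B(h,\Gamma')\ge(1-o(1))(x-1)^2$, which proves the claim for small $\kappa$. □

### A.3 Proofs and results for Section 4

We use two standard devices. The first is Lepski's method.

**Lemma A.2.** *Let $m_k$ be estimators indexed by consecutive integers $k\le N$, with errors $e_k=m_k-\mu$. Let $c_k\ge0$ satisfy $c_{k+1}=2c_k$. There is an estimator $h$ such that, for every index $i$,*
$$(h-\mu)^2\le4c_i^2+16\max_{i\le k\le N}e_k^2\,\mathbb 1\{|e_k|>c_k\}.$$

*Proof.* Take the smallest $n$ for which the intervals $[m_k-c_k,m_k+c_k]$, $n\le k\le N$, have a common point. Let $h$ be the midpoint of their intersection. If $\mu$ lies in all the intervals with $k\ge i$, then $n\le i$ and $|h-\mu|\le2c_i$. Otherwise, let $k$ be the largest index with $|e_k|>c_k$. If $k<N$, then $|h-\mu|\le2c_{k+1}<4|e_k|$. If $k=N$, then $|h-\mu|\le c_N+|e_N|<2|e_N|$. □

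The second is the formula for the support function of an intersection (Rockafellar, 1970, Corollary 16.4.1). For every nonempty symmetric convex set $F$,
$$\sup\{\ell^Tx:x\in F,\ |x|\le1\}=\min_u\{\beta_F(\ell-u)+|u|\}.\tag{A.6}$$
In a nested class of $q$-moment sets, the two defining properties imply that the bodies are nested. Let $F_t$ be the union of $\{0\}$ and the bodies of the sets with oracle risk at most $t$. This set is symmetric and convex.

**Lemma A.3.** *For every $t\ge\varepsilon$, there is a vector $u_t$ with $\beta_{F_t}(\ell-u_t)+|u_t|\le\sqrt{8t}$.*

*Proof.* If $x\in F_t$ is nonzero, both $\delta_x$ and $\delta_0$ lie in a set with oracle risk at most $t$. If also $|x|\le1$, then (A.1) applied to $h_t$ gives $(\ell^Tx)^2\le(2+2e)t\le8t$. Now apply (A.6). □

The error of $u^TD$ is $(u-\ell)^Tb+u^T(D-b)$. Together with Lemma A.3, this gives (4.1). It also shows that, on sets with oracle risk at most $t$, the error of $u_t^TD$ has $L^q$ norm at most $C_q\sqrt t$ when $q<\infty$. When $q=\infty$, this error is at most $\sqrt{8t}(1+|\xi|)$ in absolute value.

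In the rest of this section, $t_k=4^k\varepsilon$ and $L=\log(e/\varepsilon)$. For a given set $\Gamma$, we let $i\ge0$ be the smallest index with $t_i\ge B^*(\Gamma)$, so that $t_i\le4B^*(\Gamma)$.

*Proof of Theorem 4.1.* 1. Let $q<\infty$ and $a=\varepsilon^{-2/(q+2)}$, so that $a^{-q/2}=a\varepsilon$. Let $N$ be the smallest index with $t_N\ge1/a$. Let $g$ be the estimator of Lemma A.2 for $m_k=u_{t_k}^TD$ and $c_k=\sqrt{at_k}$. If $B^*(\Gamma)\le1/a$, then for $\pi\in\Gamma$,
$$\mathbb E_\pi(g-\mu)^2\le4at_i+16\sum_{k=i}^N\frac{\mathbb E_\pi|e_k|^q}{c_k^{q-2}}\le4at_i+C_qa^{1-q/2}t_N\le C_qaB^*(\Gamma).$$

Now apply Lemma A.1 to $g$ with $\theta=a^{-q/2}$. Let $\mathcal P_k$ be the union of the sets with oracle risk at most $s_k=e^{2k/q}/a$, and let $G_k=u_{s_k}^TD$. The hypothesis of the lemma holds with $M=C_q$, since
$$4^{q-2}\,\mathbb E_\pi|G_k-\mu|^q\le C_qs_k^{q/2}=C_qe^k\theta.$$
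If $B^*(\Gamma)\le1/a$, the first conclusion gives $B(h,\Gamma)\le C_qaB^*(\Gamma)$. Otherwise, $\Gamma\subseteq\mathcal P_k$ for $k=\lceil\frac q2\log(aB^*(\Gamma))\rceil$, and the second conclusion gives the same bound.

Let $q=\infty$, and let $N$ be the smallest index with $t_N\ge2$. Apply Lemma A.2 with the same $m_k$ and with $c_k=\sqrt{8t_k}(1+\sqrt{6L})$. By (A.3),
$$B(h,\Gamma)\le\varepsilon+CLt_i+Ce^{-L}\sum_{k\le N}t_k\le CLB^*(\Gamma).$$

2. We work in the original coordinates. The RCT has variance $1+\varepsilon$, and each study has variance $2\varepsilon(1+\varepsilon)\le4\varepsilon$. Using one study alone gives
$$B^*(\Gamma_q(s,m))\le5s^2,\qquad B^*(\Gamma_q(x,m))\le5m^2.$$
Let $b=(-x,0)$ and $b'=(0,x)$. The larger set contains $\delta_b$. The smaller set contains the prior with mass $(m/x)^q$ at $b'$ and the rest at zero. An estimator with regret $A$ therefore has
$$R(h,b)\le5Am^2,\qquad R(h,b')\le5As^2(x/m)^q.$$
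With $\mathbf 1=(1,1)^T$, we have $b'-b=x\mathbf 1$, $\Sigma_D\mathbf 1=2(1+\varepsilon)^2\mathbf 1$, and $\ell=(1+\varepsilon)\Sigma_D^{-1}\mathbf 1$. Both $\ell^T(b'-b)$ and the distance between $b$ and $b'$ after whitening thus equal $x/(1+\varepsilon)\in[x/2,1]$. By (A.1),
$$x^2/4\le10Am^2+10eAs^2(x/m)^q.$$
The claim follows because $40(1+e)<150$. □

*Proof of Theorem 4.2.* For the lower bound, let $h$ have regret $A$. Fix $\Gamma\subseteq\Gamma'$ and put $\Lambda=B^*(\Gamma')/B^*(\Gamma)\ge1$. If $b\in\sqrt\Lambda F$, then $\Gamma$ contains a prior with mass $1/\Lambda$ at $b$, so that $R(h,b)\le AB^*(\Gamma')$. The same bound holds at every $b'\in F'$. By (A.1), $(\ell^T(b-b'))^2\le8AB^*(\Gamma')$ whenever $|b-b'|\le1$. Applying (A.6) to $\sqrt\Lambda F+F'$ gives a vector $u$ with
$$\big(\sqrt\Lambda\,\beta_F(\ell-u)+\beta_{F'}(\ell-u)+|u|\big)^2\le8AB^*(\Gamma').$$
Hence $V\le8A$.

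For the upper bound, let $N$ be the smallest index with $t_N\ge2$. We keep only the indices $k\le N$ for which some set has oracle risk at most $t_k$.

Fix $j\le k$, $b\in\sqrt{t_k/t_j}\,F_{t_j}$, and $b'\in F_{t_k}$. By nestedness, these points come from sets $\Gamma\subseteq\Gamma'$ with oracle risks at most $t_j$ and $t_k$. Using the minimizing $u$ for this pair in the definition of $V$, we get $\ell^T(b-b')\le3\sqrt{Vt_k}$ whenever $|b-b'|\le1$. By (A.6), there is a vector $u_{jk}=u_{kj}$ with
$$\beta_{F_{t_j}}(\ell-u_{jk})\le3\sqrt{Vt_j},\qquad\beta_{F_{t_k}}(\ell-u_{jk})\le3\sqrt{Vt_k},\qquad|u_{jk}|\le3\sqrt{Vt_k}.$$
Apply Lemma A.2 with
$$m_k=\max_{j'\le k}\min_{j\le k}u_{j'j}^TD,\qquad c_k=6\sqrt{6LVt_k}.$$

Fix a set $\Gamma$ with index $i$, a prior $\pi\in\Gamma$, and $k\ge i$. Since $u_{ij}=u_{ji}$, the value $m_k$ lies between the smallest and the largest of the numbers $u_{ij}^TD$, $j\le k$. Thus $|e_k|\le U+\zeta_k$, where
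$$U=\max_{j\le N}|(u_{ij}-\ell)^Tb|,\qquad\zeta_k=\max_{j\le k}|u_{ij}^T(D-b)|.$$
It follows that
$$e_k^2\mathbb 1\{|e_k|>c_k\}\le4U^2+4\zeta_k^2\mathbb 1\{\zeta_k>c_k/2\}.$$
We have $\mathbb E_\pi U^2\le9(N+1)Vt_i$. By (A.3), $\mathbb E[\zeta_k^2\mathbb 1\{\zeta_k>c_k/2\}]\le C(N+1)Vt_ke^{-L}$. Since $N+1\le CL$ and $\sum_{k\le N}t_k\le C$, Lemma A.2 gives $B(h,\Gamma)\le\varepsilon+CLVt_i$. □

### A.4 Proof for Section 5

*Proof of Theorem 5.1.* Lemma 2.1 and inequality (A.1) hold for vector estimators with the same proofs. Put $\theta=\max\{v,\sqrt v\}$ and $t_k=e^k\theta$ for $0\le k\le N$, where $t_N$ exceeds the risk of the RCT.

Draw $\zeta\sim\mathcal N(0,I_p)$. Then $D'=D+\zeta$ and $D''=D-\zeta$ are independent with law $\mathcal N(b,2I_p)$. Let
$$g_k=\sqrt2\,h_{t_k}(D'/\sqrt2),\qquad d_k=|g_k-Wb|.$$
By stability, $\mathbb E_\pi d_k^2\le2t_k$ on every set with oracle risk at most $t_k$. Let $\hat k$ minimize $|g_k-WD''|^2+24k$.

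Fix $\Gamma$ and $\pi\in\Gamma$, and let $j$ be the smallest index with $t_j\ge B^*(\Gamma)$. If $\hat k=k$, then
$$d_k^2-d_j^2+24(k-j)\le2(g_k-g_j)^TW(D''-b).$$
If also $d_k>2d_j$, then $|g_k-g_j|\le\frac32d_k$, and therefore
$$\tfrac34d_k^2+24(k-j)\le3\sqrt2\,d_k\max\{\xi_k,0\},$$
where $\xi_k$ is standard normal given $(b,D')$. For $k>j$, this forces $\xi_k\ge2\sqrt{k-j}$, which has conditional probability at most $e^{-2(k-j)}$. For $k<j$, it forces $d_k^2\le64j+32\xi_k^2$. Hence
$$\mathbb E_\pi d_{\hat k}^2\le8t_j+\sum_{k>j}2t_ke^{-2(k-j)}+96j\le C(t_j+j).$$
Averaging $g_{\hat k}$ over $\zeta$ gives a nonrandomized estimator with no larger risk.

If $j=0$, the ratio to the oracle risk is at most $C\theta/v$. If $j\ge1$, then $t_j\le eB^*(\Gamma)$ and $j\le B^*(\Gamma)/\theta$, so the ratio is at most $C(1+1/\theta)$. Both are at most $C(1+v^{-1/2})$.

The lower bound is trivial if $r\varepsilon\ge1$. Otherwise, set the biases of all effects but the first to zero. On the first effect, impose the bounds of Theorem 4.1(2) with $q=2$, $s=\sqrt{r\varepsilon}$, $m=(r\varepsilon)^{1/4}$, and $x=1$. Each study has total variance at most $4r\varepsilon$, so the oracle risks are again at most $5s^2$ and $5m^2$. The proof of Theorem 4.1(2) then gives $\mathcal A^*\ge(r\varepsilon)^{-1/2}/150$. □
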